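\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\SymCap}{\mathrm{Cap}}

\begin{document}
\title{A short proof of the covering certificate for data-driven
quadratic stabilization of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wang, Berger and Jungers,
which bounds the joint spectral radius of a switched linear system when a
quadratic Lyapunov inequality is only known to hold on samples. Suppose that,
for every mode, the sampled states cover the unit sphere, up to sign, within
an angle $\theta<\pi/2$, and are contracted at rate $\gamma$ in the norm given
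by a positive definite matrix of condition number $\kappa$. Using one
eigenvector and one sample per mode, we show that the joint spectral radius is
at most $\gamma\sqrt{1+\kappa\tan^2\theta}$. This estimate implies both bounds
of the original theorem, which were obtained by two separate geometric
arguments, and its constant is the best possible under these hypotheses. The
same argument gives the corresponding certificate for switched LQR design.
\end{abstract}

\section{Introduction}

A switched linear system evolves by applying, at each step, one matrix from a
finite family. Its worst-case growth rate is the joint spectral radius (JSR)
of the family, and a common quadratic Lyapunov function gives an upper bound
on this rate \cite{J09}. When the matrices are unknown, the Lyapunov
inequality can be tested only at observed states. One must then determine by
how much it can fail at the other states.

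Kenanian, Balkan, Jungers and Tabuada \cite{KBJT19} treated this question by
bounding the measure of the set of violating states, and inscribing an
ellipsoid in the convex hull of the remaining ones. Their guarantees were
refined in \cite{BJW21}, and a sensitivity analysis that also handles sum of
squares (SOS) Lyapunov functions was given in \cite{RWJ21}. The geometric
argument of \cite{KBJT19} is still the basis of recent results, see
\cite[Prop.~9]{VBJ26}.

For feedback design, Wang, Berger and Jungers \cite{WBJ} assume instead that
the samples cover the sphere, and obtain a certificate for every feasible
solution of the sampled problem. Their main theorem, \cite[Thm.~1]{WBJ},
bounds the closed-loop JSR by $\gamma/\max\{\varphi_P,\psi_P\}$. Here $\gamma$
is the sampled contraction rate, and $\varphi_P$, $\psi_P$ depend on the
Lyapunov matrix $P$ and on the covering angle. The bound involving $\varphi_P$
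was announced in \cite{WBJ21}, and a journal version of the work is
\cite{WBJ24}. All our theorem numbers and comparisons refer to the text of
\cite{WBJ}. The proof there moves the samples to coordinates in which $P$ is
the identity, and estimates the inradius of their symmetric convex hull twice.
The first estimate follows the distortion of angles and gives $\varphi_P$. The
second follows the distortion of volumes, uses a supporting hyperplane, and
gives $\psi_P$. The shorter perturbation argument of \cite[Thm.~2]{WBJ} does
not recover this theorem, since its loss is of first order in the covering
angle rather than of second order.

In this paper, we prove \cite[Thm.~1]{WBJ} in full, with no change of
coordinates and no convex hull. For each closed-loop matrix $A$, we evaluate
the form $A^\top PA-\gamma^2P$ at one sample close to its leading eigenvector.
This bounds the largest eigenvalue, and hence the JSR, in a few lines. Two
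elementary comparisons then show that the resulting constant is at least as
good as both $\varphi_P$ and $\psi_P$. No result of \cite{WBJ} is used. We
also show that, for each $P$, the constant cannot be improved under the
hypotheses of the theorem. The SOS results of \cite{WBJ} are not considered.

The ingredients are classical. Testing a matrix at a point of a net near an
extremal vector is the usual way to estimate operator norms
\cite[Sec.~4.4]{V18}, and coverings are used in \cite{BDL16} to approximate
the semidefinite cone by polyhedral cones. The second-order accuracy of the
Rayleigh quotient near an eigenvector is also standard \cite{P98}. Our
contribution is to apply these ideas to the difference of the two sides of the
Lyapunov inequality, and to observe that the outcome contains the whole
theorem.

After the notation below, Section~\ref{sec:pre} describes the system.
Section~\ref{sec:main} contains the proof, its probabilistic consequence and
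the tightness example. Section~\ref{sec:lqr} deals with LQR design.

\textbf{Notation}. The Euclidean unit sphere and closed unit ball of
$\mathbb{R}^n$ are written $\mathbb{S}$ and $\mathbb{B}$. We take $n\ge2$, as
the definition of coverings in \cite{WBJ} implicitly requires. Symmetric
matrices are compared in the semidefinite order $\preceq$, and $P\succ0$ means
that $P$ is symmetric positive definite. The extreme eigenvalues of such a
matrix are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and we set
$\kappa(P)\coloneqq\lambda_{\max}(P)/\lambda_{\min}(P)$ and
$\|x\|_P\coloneqq\sqrt{x^\top Px}$. For $x\in\mathbb{S}$ and
$\theta\in[0,\pi/2]$, we write
$\SymCap(x,\theta)\coloneqq\{z\in\mathbb{S}:|x^\top z|\ge\cos\theta\}$.

\section{Preliminaries and problem statement}\label{sec:pre}

The system under study is
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\quad t=0,1,2,\dots,
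\end{equation}
with state $x(t)\in\mathbb{R}^n$, input $u(t)\in\mathbb{R}^m$, and an
arbitrary switching signal
$\sigma(t)\in\mathcal{M}\coloneqq\{1,\dots,M\}$. A feedback $u=Kx$ produces
the family $\mathcal{A}_K\coloneqq\{A_\sigma+BK:\sigma\in\mathcal{M}\}$, whose
JSR is
\[
\rho(\mathcal{A}_K)\coloneqq\lim_{k\to\infty}\;
\max_{C_1,\dots,C_k\in\mathcal{A}_K}\|C_k\cdots C_1\|^{1/k}.
\]
If $\rho(\mathcal{A}_K)<1$, then $K$ stabilizes \eqref{eq:sys} for all
switching signals. We need only one standard fact about the JSR.

\begin{proposition}[{\cite[Prop.~2.8]{J09}}]\label{prop:jsr}
Let $P\succ0$ and $r\ge0$. If $A^\top PA\preceq r^2P$ for every
$A\in\mathcal{A}_K$, then $\rho(\mathcal{A}_K)\le r$.
\end{proposition}

\begin{proof}
Each factor multiplies $\|\cdot\|_P$ by at most $r$, so
$\|C_k\cdots C_1\|\le\sqrt{\kappa(P)}\,r^k$.
\end{proof}

The problem is to find such an $r$ when $B$ is known but the matrices
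$A_\sigma$ are seen only through finitely many pairs $(z,A_\sigma z)$.

\section{State feedback stabilization}\label{sec:main}

We first recall the sampled problem and the constants of \cite{WBJ}. The proof
of the theorem then consists of two lemmas, one on quadratic forms and one
comparing constants.

\subsection{Sampled stabilization problem}

Let $\omega_N\subset\mathbb{S}\times\mathcal{M}$ be a set of $N$ samples. The
sampled problem is to minimize $\gamma$ over $\gamma\ge0$, $P\succ0$ and
$K\in\mathbb{R}^{m\times n}$, subject to
\begin{equation}\label{eq:sampled}
\|(A_\sigma+BK)z\|_P\le\gamma\|z\|_P,\quad\forall\,(z,\sigma)\in\omega_N.
\end{equation}
Any such triple $(\gamma,P,K)$ satisfying \eqref{eq:sampled}, optimal or not,
is called \emph{feasible}.

For $\theta\in[0,\pi/2]$, let $\delta(\theta)$ be the fraction of the area of
$\mathbb{S}$ occupied by $\SymCap(x,\theta)$. Let $\delta_v(\theta)$ be the
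fraction of the volume of $\mathbb{B}$ occupied by
$\{x\in\mathbb{B}:|x_1|\ge\cos\theta\}$. Both functions are increasing
bijections from $[0,\pi/2]$ to $[0,1]$. Their expressions as incomplete beta
functions will not be needed. From now on,
\[
\epsilon\in(0,1),\qquad\theta\coloneqq\delta^{-1}(\epsilon)\in(0,\pi/2).
\]

\begin{definition}[\cite{WBJ}]
A set $X\subset\mathbb{S}$ is an \emph{$\epsilon$-covering of $\mathbb{S}$} if
it meets $\SymCap(v,\theta)$ for every $v\in\mathbb{S}$. The set $\omega_N$ is
an \emph{$\epsilon$-covering of $\mathbb{S}\times\mathcal{M}$} if each of the
sets $X_\sigma\coloneqq\{z:(z,\sigma)\in\omega_N\}$, $\sigma\in\mathcal{M}$,
is an $\epsilon$-covering of $\mathbb{S}$.
\end{definition}

For $P\succ0$, the two constants of \cite[Thm.~1]{WBJ} are
\begin{align}
\varphi_P(\epsilon)&\coloneqq1-\kappa(P)(1-\cos\theta),\label{eq:phi}\\
\psi_P(\epsilon)&\coloneqq\cos\big(\delta_v^{-1}(1-V)\big),\label{eq:psi}
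\end{align}
where
\[
V\coloneqq\sqrt{\frac{\det(P)}{\lambda_{\max}(P)^n}}\,\cos^n\theta\in(0,1).
\]
Our argument produces the single constant
\begin{equation}\label{eq:chi}
\chi_P(\epsilon)\coloneqq\big(1+\kappa(P)\tan^2\theta\big)^{-1/2}.
\end{equation}

\subsection{Stability guarantees}

The first lemma extends an inequality between quadratic forms from a covering
to the whole space.

\begin{lemma}\label{lem:ext}
Let $H\succeq0$, $P\succ0$ and $\gamma\ge0$. If
$z^\top Hz\le\gamma^2z^\top Pz$ for all $z$ in an $\epsilon$-covering $X$ of
$\mathbb{S}$, then
\[
H\preceq\gamma^2\big(1+\kappa(P)\tan^2\theta\big)P.
\]
\end{lemma}

\begin{proof}
Put $G\coloneqq H-\gamma^2P$ and $b\coloneqq\gamma^2\lambda_{\max}(P)$, so
that $G+bI\succeq0$. Let $\lambda$ be the largest eigenvalue of $G$, with unit
eigenvector $v$, and pick $z\in X$ with $|v^\top z|\ge\cos\theta$. When
$z^\top(G+bI)z$ is expanded in an orthonormal eigenbasis containing $v$, all
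terms are nonnegative. Keeping only the term of $v$, and using
$z^\top Gz\le0$, we get
\begin{equation}\label{eq:key}
(\lambda+b)\cos^2\theta\le z^\top(G+bI)z\le b.
\end{equation}
Hence $\lambda\le b\tan^2\theta$. Since $I\preceq P/\lambda_{\min}(P)$,
\[
G\preceq b\tan^2\theta\,I\preceq\gamma^2\kappa(P)\tan^2\theta\,P.\qedhere
\]
\end{proof}

The second lemma involves neither the system nor the samples.

\begin{lemma}\label{lem:cmp}
For every $P\succ0$, we have $\varphi_P(\epsilon)\le\chi_P(\epsilon)$ and
$0<\psi_P(\epsilon)\le\chi_P(\epsilon)$.
\end{lemma}

\begin{proof}
We omit $P$ and $\epsilon$ from the notation. The function
$f(s)=(1+s\tan^2\theta)^{-1/2}$ is convex on $[0,\infty)$, with $f(0)=1$ and
$f(1)=\cos\theta$. At $\kappa\ge1$ it lies on or above the line through these
two points of its graph, that is,
\[
\chi=f(\kappa)\ge1-\kappa(1-\cos\theta)=\varphi.
\]
By \eqref{eq:psi}, we have $0<\psi<1$, and the slab
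$\{x\in\mathbb{B}:|x_1|\le\psi\}$ has relative volume $V$. This slab contains
$\operatorname{diag}(\psi,1,\dots,1)\mathbb{B}$, which has relative volume
$\psi$. Together with
$\det(P)\le\lambda_{\min}(P)\lambda_{\max}(P)^{n-1}$, this gives
\[
\psi\le V\le\frac{\cos\theta}{\sqrt{\kappa}}
=(\kappa+\kappa\tan^2\theta)^{-1/2}\le\chi.\qedhere
\]
\end{proof}

We can now state the main result. The inequality between the outer terms of
\eqref{eq:main} is \cite[Thm.~1]{WBJ}, under the same hypotheses.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, let $\omega_N$ be an $\epsilon$-covering of
$\mathbb{S}\times\mathcal{M}$, and let $(\gamma,P,K)$ be feasible. Then
\begin{equation}\label{eq:main}
\rho(\mathcal{A}_K)\le\frac{\gamma}{\chi_P(\epsilon)}
\le\frac{\gamma}{\max\{\varphi_P(\epsilon),\psi_P(\epsilon)\}}.
\end{equation}
\end{theorem}

\begin{proof}
For each $A=A_\sigma+BK$, Lemma~\ref{lem:ext} with $H=A^\top PA$ and
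$X=X_\sigma$ gives $A^\top PA\preceq(\gamma/\chi_P(\epsilon))^2P$. The first
inequality follows from Proposition~\ref{prop:jsr}, and the second from
Lemma~\ref{lem:cmp}.
\end{proof}

The passage to random samples is that of \cite[Lemmas~1 and~2]{WBJ}. We repeat
their argument so that the probabilistic statement is also self-contained.

\begin{corollary}\label{cor:prob}
Let the $N$ samples be drawn independently and uniformly from
$\mathbb{S}\times\mathcal{M}$, and let $\epsilon\in(0,1)$. With probability at
least
\[
1-\frac{M}{\delta(\theta/4)}\Big(1-\frac{\delta(\theta/2)}{M}\Big)^N,
\]
the inequalities \eqref{eq:main} hold for all feasible triples.
\end{corollary}

\begin{proof}
We use the triangle inequality for the angle $\arccos|x^\top y|$ between
lines. If the points of $Y\subset\mathbb{S}$ are at pairwise angles greater
than $\theta/2$, then the caps $\SymCap(y,\theta/4)$, $y\in Y$, are disjoint,
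so $|Y|\le1/\delta(\theta/4)$. Take a maximal such $Y$. The caps
$\SymCap(y,\theta/2)$ then cover $\mathbb{S}$. Thus $\omega_N$ is an
$\epsilon$-covering as soon as it meets each of the $M|Y|$ sets
$\SymCap(y,\theta/2)\times\{\sigma\}$. Each of these is missed with
probability $(1-\delta(\theta/2)/M)^N$. A union bound and
Theorem~\ref{thm:main} give the claim.
\end{proof}

\begin{remark}
For fixed $P$ and $\theta\to0$, both $\varphi_P(\epsilon)$ and
$\chi_P(\epsilon)$ equal $1-\kappa(P)\theta^2/2+O(\theta^4)$, so the numerical
gain is small for fine coverings. It can be substantial for coarse ones. For
$\kappa(P)=4$ and $\theta=\pi/4$, we have $\varphi_P(\epsilon)<0$ and
$\psi_P(\epsilon)\le V\le1/4$. The last term of \eqref{eq:main} is then at
least $4\gamma$, while the middle term is $\sqrt5\,\gamma$.
\end{remark}

\subsection{Tightness of the constant}

The next example is not needed for Theorem~\ref{thm:main}. On letting
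$\alpha\uparrow\theta$, it shows that $\chi_P(\epsilon)$ cannot be replaced in
that theorem by a larger number, for any $P$ and $\epsilon$.

\begin{proposition}\label{prop:tight}
Let $P\succ0$, $\gamma>0$, $\epsilon\in(0,1)$ and $0<\alpha<\theta$. There are
a system with one mode and a finite $\epsilon$-covering of
$\mathbb{S}\times\{1\}$ for which $(\gamma,P,0)$ is feasible and
\[
\rho(\mathcal{A}_0)=r\coloneqq\gamma\sqrt{1+\kappa(P)\tan^2\alpha}.
\]
\end{proposition}

\begin{proof}
Choose orthonormal coordinates in which
$P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_1\le\dots\le p_n$. Let
$A_1=\operatorname{diag}(r,0,\dots,0)$, whose spectral radius is $r$. On the
compact set $F\coloneqq\{z\in\mathbb{S}:|z_n|\ge|z_1|\tan\alpha\}$,
\begin{align*}
\|A_1z\|_P^2&=\gamma^2(p_1+p_n\tan^2\alpha)z_1^2\\
&\le\gamma^2(p_1z_1^2+p_nz_n^2)\le\gamma^2\|z\|_P^2.
\end{align*}
Any point of $\mathbb{S}$ is brought into $F$ by a rotation of angle at most
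$\alpha$ in the coordinates $(z_1,z_n)$, and so lies within angle $\alpha$ of
$F$. By compactness, there is a finite $X\subset F$ such that every point of
$F$ lies within angle $\theta-\alpha$ of $X$. Then $X\times\{1\}$ is the
required covering.
\end{proof}

This example concerns the deterministic certificate for arbitrary feasible
triples. It says nothing about the optimality of the confidence level in
Corollary~\ref{cor:prob}.

\section{Data-driven switched LQR}\label{sec:lqr}

The two quadratic forms in Lemma~\ref{lem:ext} need not be related. The lemma
therefore also gives the LQR certificate \cite[Thm.~4]{WBJ}, which is the
inequality between the outer terms of \eqref{eq:lqr} below. Let $Q\succ0$ and
$R\succ0$ be the weights of the stage cost $x^\top Qx+u^\top Ru$.

\begin{theorem}\label{thm:lqr}
Let $\omega_N$ be an $\epsilon$-covering of $\mathbb{S}\times\mathcal{M}$ and
let $\xi\in(0,1)$. Suppose that $P$ and $K$ satisfy
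$Z\coloneqq P-Q-K^\top RK\succ0$ and
\[
\|(A_\sigma+BK)z\|_P\le\xi\|z\|_Z,\quad\forall\,(z,\sigma)\in\omega_N.
\]
Then, for every $A\in\mathcal{A}_K$,
\begin{equation}\label{eq:lqr}
A^\top PA\preceq\frac{\xi^2}{\chi_Z(\epsilon)^2}Z
\preceq\frac{\xi^2}{\max\{\varphi_Z(\epsilon),\psi_Z(\epsilon)\}^2}Z.
\end{equation}
\end{theorem}

\begin{proof}
Since $P\succeq Z\succ0$, the matrix $H=A^\top PA$ is positive semidefinite.
Apply Lemmas~\ref{lem:ext} and~\ref{lem:cmp} with this $H$, and with $(\xi,Z)$
in the role of $(\gamma,P)$.
\end{proof}

If moreover $\xi\le\chi_Z(\epsilon)$, then $A^\top PA\preceq P-Q-K^\top RK$
for all $A\in\mathcal{A}_K$. Summing along a closed-loop trajectory bounds its
total cost by $\|x(0)\|_P^2$, whatever the switching signal.

\section{Conclusions}

The covering certificate of Wang, Berger and Jungers for quadratic Lyapunov
functions follows from the single inequality \eqref{eq:key} and a comparison
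of constants. The two geometric estimates of the original proof are replaced
by the factor $\sqrt{1+\kappa(P)\tan^2\theta}$, which is the smallest one
valid for all feasible solutions and all coverings of angle $\theta$. The
argument applies unchanged to LQR design. It does not apply directly to SOS
Lyapunov functions, because an eigenvector in the lifted space need not be the
lift of a state.

\end{document}
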